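\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Approximation Guarantees\\ for Wireless Link Scheduling with Flexible Data Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit capacity maximization in the SINR model. Kesselheim [ESA 2012] proved that, for links with individual thresholds of at least $1$ in any metric space, a largest feasible set can be approximated within a factor depending only on the path-loss exponent. Powers may be unlimited, limited, or fixed in advance, provided that fixed powers are monotone and sublinear in the sensitivities of the links. With power control or uniform powers, this yields an $O(\log n)$-approximation for $n$ links with nondecreasing utility functions that vanish below SINR $1$.

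We give a short, self-contained proof of these results. Under power control, we weight a pair of links by the geometric mean of their relative interferences on each other, a quantity from which the powers cancel. Feasible sets have small total weight by the inequality of arithmetic and geometric means. Moreover, any three links satisfy, up to a constant, the inequality that defines a perfect elimination ordering of a chordal graph. These two facts replace the long structural analysis of feasible sets in the original proof. The same approach covers fixed powers.
\end{abstract}

\section{Introduction}

How much data a wireless link can carry depends on its signal-to-interference-plus-noise ratio (SINR), and hence on which other links are active and how strongly they transmit. In \emph{capacity maximization with flexible data rates}, each of $n$ links has a utility function of its SINR, and we choose links and powers to maximize the total utility. The heart of this problem is its \emph{threshold} version, in which link $i$ is worth $1$ if its SINR reaches $\beta_i \geq 1$ and nothing otherwise.

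Kesselheim~\cite{K12} gave a constant-factor approximation for the threshold version in every metric space and derived an $O(\log n)$-approximation for flexible rates. His algorithm is a plain greedy selection. The difficulty lies in showing that one selected link cannot block much of an optimal solution \cite[Lemma~3]{K12}. The proof strengthens signals, passes to the instance in which all links are reversed, sorts the optimal links by their powers, applies two geometric lemmas about nearest nodes, and finally shows that the sensitivities of the remaining links grow exponentially. In this paper, all of these steps are replaced by one inequality on pairs of links and one on triples.

\subsection{Our Contribution}

We reprove the capacity results of \cite{K12} in their original generality. For thresholds $\beta_i \geq 1$, any metric space and any path-loss exponent $\alpha > 0$, we obtain the factor $O(30^\alpha)$ for unlimited or limited powers, and $O(3^\alpha)$ for fixed monotone, sublinear powers (Theorems~\ref{thm:unlimited}, \ref{thm:fixed} and~\ref{thm:limited}). For nondecreasing utilities that vanish below SINR $1$, we deduce the factor $O(\log n)$ for capacity and $O(\log^2 n)$ for latency (Theorems~\ref{thm:utilities} and~\ref{thm:latency}). If powers are fixed, these two reductions need, here as in \cite{K12}, that the powers be monotone and sublinear in each threshold instance that arises. Uniform powers always are.

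The new ingredient is a symmetric weight $w_{ij}$ on pairs of links with two properties, each proved in a few lines (Lemma~\ref{lem:key}).
\begin{itemize}
\item In a set that is feasible under some power assignment, the average weighted degree is at most $1$.
\item If the links are sorted by sensitivity, then $\min\{w_{ij}, w_{ik}\} \leq 5^\alpha w_{jk}$ for all $i<j<k$.
\end{itemize}
For weights in $\{0,1\}$, the second property would say that the later neighbors of each vertex form a clique. This is why greedy selection finds a maximum independent set in a chordal graph~\cite{Gavril}, and essentially the same reason applies here. The first property uses no geometry. The second holds for arbitrary links, feasible or not, so the optimal solution needs no geometric preparation.

\subsection{Related Work}

The closest work is \cite{K12}, which builds on an algorithm for a common threshold~\cite{K11}. We take the order of the links and the rule for setting powers from these papers. Section~\ref{sec:feasibility} is a condensed form of their feasibility calculation, adapted to our weights. The split of the links in Section~\ref{sec:limited} follows Wan et al.~\cite{Wan} and \cite{K12}. The reduction in Section~\ref{sec:utilities} is that of \cite{K12}, which credits the idea to Halld\'orsson~\cite{H00}.

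Greedy selection followed by a clean-up step is due to Halld\'orsson and Mitra~\cite{HM}. The counting in the second half of the proof of Lemma~\ref{lem:greedy} is standard \cite{K11,K12,HHMW}. Comparing a link to a nearby member of a feasible set is also an established technique \cite{FKV,HM,K12}. We use the member of largest weight instead of a nearest one.

The product of the two cross distances, on which our weight is based, appears in Halld\'orsson's notion of independence of two links~\cite{H09}. Our bound on the average degree is a relative of \cite[Lemma~2]{HM}, which assumes an approximately symmetric matrix. Taking geometric means removes that assumption. Halld\'orsson et al.~\cite{HHMW} bound the inductive independence of oblivious powers, which gives a factor $O(\log\log\Delta)$ against power control, where $\Delta$ is the ratio of the longest to the shortest link. Halld\'orsson and Tonoyan~\cite{HT} construct conflict graphs in which the later neighbors of a vertex are covered by constantly many cliques. This resembles our second property, but they work in doubling metrics and lose a nonconstant factor. With constant $1$, our three-link inequality is the definition of a perfect elimination ordering of a symmetric matrix, introduced by Laurent and Tanigawa~\cite{LT}. We are not aware of an earlier use of it for interference. No result of the cited papers is assumed below.

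\section{Formal Problem Statements}
\label{sec:problems}

Let $R = \{1,\dots,n\}$ be the set of links. Link $i$ has a sender $s_i$ and a receiver $r_i \neq s_i$ in a metric space, and we write $d_{ij} = d(s_i,r_j)$. The path-loss exponent $\alpha > 0$ and the noise $N > 0$ are arbitrary. If the links in $L \subseteq R$ transmit with powers $p_i > 0$, the SINR of $i \in L$ is
\[
\gamma_i = \frac{p_i / d_{ii}^\alpha}{N + \sum_{j \in L \setminus \{i\}} p_j / d_{ji}^\alpha} \enspace,
\]
where division by zero gives $\infty$. Powers are \emph{unlimited}, \emph{limited} to at most $p_{\max}$, or \emph{fixed} as part of the input. The first two cases are called \emph{power control}.

\paragraph{Flexible rates.}
Each link has a nondecreasing, possibly discontinuous utility $u_i \colon [0,\infty) \to [0,\infty)$ that vanishes on $[0,1)$, and we maximize $\sum_{i \in L} u_i(\gamma_i)$. (Under power control, monotonicity can be dropped; see Remark~\ref{rem:monotone}.) As in \cite{K12}, we may query the largest utility $u_i^{\max} < \infty$ that link $i$ can obtain and, for $0 < \theta \leq u_i^{\max}$, the least SINR at which its utility is at least $\theta$. Queries and arithmetic on reals, including exponentiation, have unit cost.

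\paragraph{Thresholds.}
Given thresholds $\beta_i \geq 1$, we seek a largest \emph{feasible} set $L$, that is, one with $\gamma_i \geq \beta_i$ for all $i \in L$. A set is \emph{admissible} if some powers make it feasible. Define the \emph{sensitivity} $q_i = \beta_i d_{ii}^\alpha$ and the \emph{effective length} $\lambda_i = q_i^{1/\alpha} \geq d_{ii}$, and number the links so that $\lambda_1 \leq \dots \leq \lambda_n$. Feasibility then reads
\begin{equation}
\label{eq:sinr}
N + \sum_{j \in L \setminus \{i\}} \frac{p_j}{d_{ji}^\alpha} \leq \frac{p_i}{q_i} \qquad \text{for all } i \in L \enspace.
\end{equation}
Fixed powers are \emph{monotone and sublinear} if $p_i$ is nondecreasing and $p_i/q_i$ is nonincreasing in $i$.

A link that cannot use a power above $q_i N$ lies in no feasible set of size two or more. If all links are of this kind, trying singletons solves the problem. Otherwise, deleting these links does not change the optimum, and we assume that this has been done.

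Finally, let $D_{ij} = \min\{d_{ij}, d_{ji}\}$. For $i < j$, both links have length at most $\lambda_j$, so the triangle inequality gives
\begin{equation}
\label{eq:triangle}
\max\{d(s_i,s_j),\, d(r_i,r_j)\} \leq D_{ij} + \lambda_j \qquad \text{and} \qquad \max\{d_{ij}, d_{ji}\} \leq D_{ij} + 2\lambda_j \enspace.
\end{equation}

\section{Capacity Maximization with Thresholds and Unlimited Powers}
\label{sec:unlimited}

In all three power settings, we select links by Algorithm~\ref{alg:greedy}. It takes a number $\eps \in (0,1]$ and symmetric weights $w_{ij} \in [0,1]$ with $w_{ii} = 0$, and runs in time $O(n^2)$. We write $w(i,S) = \sum_{j \in S} w_{ij}$.

\begin{algorithm}[ht]
$T := \emptyset$\;
\For{$j = 1, \dots, n$}{
\lIf{$w(j,T) \leq \eps/4$}{add $j$ to $T$}
}
return $L := \{ i \in T \mid w(i,T) \leq \eps \}$\;
\caption{Greedy Selection}
\label{alg:greedy}
\end{algorithm}

For unlimited powers, we take $\eps = 6^{-\alpha}/16$ and, for $i \neq j$,
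\begin{equation}
\label{eq:weights}
w_{ij} = \min\{1,\, y_{ij}^{-\alpha}\} \enspace, \qquad \text{where} \qquad y_{ij} = \sqrt{\frac{d_{ij}\, d_{ji}}{\lambda_i \lambda_j}} \enspace.
\end{equation}
The links of $L$ then receive their powers in order of decreasing index, by the rule
\begin{equation}
\label{eq:powers}
p_i = 2 q_i \Bigl( N + \sum_{k \in L,\ k > i} \frac{p_k}{d_{ki}^\alpha} \Bigr) \enspace.
\end{equation}

\subsection{Feasibility}
\label{sec:feasibility}

Although $y_{ij}$ involves only the product of the two cross distances, it controls each of them.

\begin{observation}
\label{obs:cross}
If $j < i$ and $y_{ij} \geq 2$, then $D_{ij} \geq y_{ij} \lambda_j / 2$. Equivalently, $q_j / D_{ij}^\alpha \leq 2^\alpha w_{ij}$.
\end{observation}

\begin{proof}
Let $z = D_{ij}/\lambda_j$. By \eqref{eq:triangle}, we have $y_{ij}^2 \leq z (D_{ij} + 2\lambda_i)/\lambda_i \leq z(z+2) \leq (z+1)^2$. Hence $z \geq y_{ij} - 1 \geq y_{ij}/2$.
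\end{proof}

\begin{theorem}
\label{thm:feasible}
The set $L$ is feasible under the powers \eqref{eq:powers}.
\end{theorem}

\begin{proof}
All indices range over $L$. Since $w(i,L) \leq \eps < 2^{-\alpha}$, we have $y_{ij} \geq 2$ for all $i \neq j$. Put $g_{ki} = d_{ki}^{-\alpha}$ for $k \neq i$, and $g_{ii} = 1/q_i$. We claim that
\begin{equation}
\label{eq:relay}
q_j\, g_{kj}\, g_{ji} \leq 6^\alpha (w_{ij} + w_{jk})\, g_{ki} \qquad \text{whenever } j < \min\{i,k\} \enspace.
\end{equation}
For $k = i$, this holds because the left side equals $w_{ij}^2\, g_{ii}$. For $k \neq i$, let $y = \min\{y_{ij}, y_{jk}\}$. Observation~\ref{obs:cross} gives $\min\{d_{kj}, d_{ji}\} \geq y\lambda_j/2 \geq \lambda_j$, and therefore $d_{ki} \leq d_{kj} + \lambda_j + d_{ji} \leq 3 \max\{d_{kj}, d_{ji}\}$. Together these give $d_{kj} d_{ji} \geq y \lambda_j d_{ki}/6$, which implies \eqref{eq:relay}.

Fix $i$ and let $I$ be the left side of \eqref{eq:sinr}. Summed over $j$, the right side of \eqref{eq:relay} is at most $2 \cdot 6^\alpha \eps\, g_{ki} = g_{ki}/8$. Also, $\sum_{j<i} q_j g_{ji} \leq 2^\alpha \eps \leq 1/8$ by Observation~\ref{obs:cross}. Substituting \eqref{eq:powers} for each $p_j$, we get
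\[
\sum_{j<i} p_j g_{ji}
= 2N \sum_{j<i} q_j g_{ji} + 2 \sum_k p_k \sum_{j < \min\{i,k\}} q_j g_{kj} g_{ji}
\leq \frac14 \Bigl( N + \sum_k p_k g_{ki} \Bigr)
= \frac14 \Bigl( I + \frac{p_i}{q_i} \Bigr) \enspace.
\]
By \eqref{eq:powers}, the leftmost sum equals $I - p_i/(2q_i)$. Hence $I \leq p_i/q_i$.
\end{proof}

\subsection{Approximation Factor}

We call a set $S$ \emph{$M$-sparse} if $\sum_{i \in S} w(i,S) \leq M |S|$. We call the weights \emph{$C$-chordal} if
\[
\min\{w_{ij}, w_{ik}\} \leq C\, w_{jk} \qquad \text{for all } i < j < k \enspace.
\]
The following lemma, proved in Section~\ref{sec:key}, is all we need to know about the SINR model.

\begin{lemma}
\label{lem:key}
Under the weights \eqref{eq:weights}, every admissible set is $1$-sparse. Moreover, these weights are $5^\alpha$-chordal.
\end{lemma}

The rest of the argument applies to any chordal weights, and we will use it again for fixed powers.

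\begin{lemma}
\label{lem:greedy}
Let $C, M \geq 1$. If the weights are $C$-chordal and $S \subseteq R$ is $M$-sparse, then the output of Algorithm~\ref{alg:greedy} satisfies $|S| \leq (52\, C M/\eps)\, |L|$.
\end{lemma}

\begin{proof}
By Markov's inequality, $S' = \{k \in S \mid w(k,S) \leq 2M\}$ contains at least half of $S$. Consider any $i \in R$. Among the links of $S'$ that come after $i$, if there are any, let $k$ maximize $w_{ik}$. Each other such link $j$ has $w_{ij} = \min\{w_{ij}, w_{ik}\} \leq C w_{jk}$. Since $w_{ik} \leq 1$ and $w(k,S) \leq 2M$,
\begin{equation}
\label{eq:later}
\sum_{j \in S',\ j > i} w_{ij} \leq 1 + 2CM \leq 3CM \qquad \text{for all } i \in R \enspace.
\end{equation}

Each $j \in S' \setminus T$ was rejected, so $\sum_{i \in T,\, i<j} w_{ij} > \eps/4$. Summing over these $j$ and applying \eqref{eq:later} gives $(\eps/4) |S' \setminus T| \leq 3CM |T|$. Thus $|S'| \leq (13\,CM/\eps) |T|$. Finally, each insertion raises $\sum_{i \in T} w(i,T)$ by at most $\eps/2$, so $|L| \geq |T|/2$ by Markov's inequality.
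\end{proof}

\begin{theorem}
\label{thm:unlimited}
For thresholds $\beta_i \geq 1$ and unlimited powers, the algorithm has approximation factor at most $832 \cdot 30^\alpha$.
\end{theorem}

\begin{proof}
The output is feasible by Theorem~\ref{thm:feasible}. By Lemma~\ref{lem:key}, we may apply Lemma~\ref{lem:greedy} to an optimal set with $C = 5^\alpha$, $M = 1$ and $\eps = 6^{-\alpha}/16$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

\paragraph{Sparsity.}
Let $S$ be feasible under powers $p$, and put $A_{ij} = q_i p_j / (p_i d_{ji}^\alpha)$ for distinct $i,j \in S$. By \eqref{eq:sinr}, we have $\sum_{j \neq i} A_{ij} \leq 1$ for each $i$. The powers cancel in the product $A_{ij} A_{ji} = y_{ij}^{-2\alpha}$. Summing over ordered pairs in $S$, we obtain
\[
\sum_{i \neq j} w_{ij} \leq \sum_{i \neq j} \sqrt{A_{ij} A_{ji}} \leq \sum_{i \neq j} \frac{A_{ij} + A_{ji}}{2} \leq |S| \enspace.
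\]

\paragraph{Chordality.}
Let $i<j<k$ and $t = \max\{1, y_{ij}, y_{ik}\}$, so that $\min\{w_{ij}, w_{ik}\} = t^{-\alpha}$. Then $D_{ij} \leq \sqrt{d_{ij} d_{ji}} \leq t\lambda_j$, and likewise $D_{ik} \leq t\lambda_k$. By \eqref{eq:triangle}, the distances $d(s_i,s_j)$ and $d(r_i,r_j)$ are at most $2t\lambda_j$, while $d_{ik}$ and $d_{ki}$ are at most $3t\lambda_k$. Going from $s_j$ to $r_k$ via $s_i$, and from $s_k$ to $r_j$ via $r_i$, we find
\[
d_{jk}\, d_{kj} \leq (d_{ik} + 2t\lambda_j)(d_{ki} + 2t\lambda_j) \leq t^2 \lambda_i \lambda_k + 12 t^2 \lambda_j \lambda_k + 4 t^2 \lambda_j^2 \leq 17 t^2 \lambda_j \lambda_k \enspace.
\]
Hence $y_{jk} \leq 5t$ and $w_{jk} \geq 5^{-\alpha} t^{-\alpha}$. \qed

\begin{remark}
The argument also gives the approximation factor of the original algorithm in \cite{K12}. For $i<j$, that algorithm uses the weight $\tilde w_{ij} = \min\{1,\ y_{ij}^{-2\alpha} + q_i/d_{ij}^\alpha + q_i/d_{ji}^\alpha\}$. We have $\tilde w_{ij} \leq 3 \cdot 2^\alpha w_{ij}$, by Observation~\ref{obs:cross} if $y_{ij} \geq 2$ and because $2^\alpha w_{ij} \geq 1$ otherwise. So \eqref{eq:later} holds for $\tilde w$ with a larger constant. This is Lemma~3 of \cite{K12}, and counting rejected links as above gives Theorem~4 of that paper.
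\end{remark}

\section{Capacity Maximization with Thresholds and Fixed Powers}
\label{sec:fixed}

Now let monotone, sublinear powers be given, and recall that $p_i > q_i N$. Put
\[
P_i = p_i^{1/\alpha} \enspace, \qquad Q_i = (p_i/q_i - N)^{-1/\alpha} \enspace, \qquad a_{ij} = (P_i Q_j / d_{ij})^\alpha \quad (i \neq j) \enspace.
\]
Both $P_i$ and $Q_i$ are nondecreasing in $i$, and $P_i Q_i \geq \lambda_i$. The number $a_{ij}$ is the usual affectance of $i$ on $j$, without truncation. By \eqref{eq:sinr}, a set $S$ is feasible exactly if $\sum_{i \in S \setminus \{j\}} a_{ij} \leq 1$ for all $j \in S$. We run Algorithm~\ref{alg:greedy} with $\eps = 1/2$ and
\begin{equation}
\label{eq:fixedweights}
w_{ij} = \min\bigl\{1,\, \max\{a_{ij}, a_{ji}\}\bigr\} \enspace.
\end{equation}

\begin{theorem}
\label{thm:fixed}
For thresholds $\beta_i \geq 1$ and fixed monotone, sublinear powers, the weights \eqref{eq:fixedweights} are $3^\alpha$-chordal, and the algorithm has approximation factor at most $208 \cdot 3^\alpha$.
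\end{theorem}

\begin{proof}
Let $i<j<k$ and write $\min\{w_{ij}, w_{ik}\} = t^{-\alpha}$ with $t \geq 1$. From $w_{ij} \geq t^{-\alpha}$ we get $d_{ij} \leq t P_i Q_j$ or $d_{ji} \leq t P_j Q_i$, so $D_{ij} \leq t P_j Q_j$. By \eqref{eq:triangle}, the distances $d(s_i,s_j)$ and $d(r_i,r_j)$ are at most $2t P_j Q_j$. Similarly, $d_{ik} \leq t P_i Q_k$ or $d_{ki} \leq t P_k Q_i$. In these two cases we have, respectively,
\[
d_{jk} \leq d(s_j,s_i) + d_{ik} \leq 3t P_j Q_k \qquad \text{or} \qquad d_{kj} \leq d_{ki} + d(r_i,r_j) \leq 3t P_k Q_j \enspace.
\]
Either way, $w_{jk} \geq 3^{-\alpha} t^{-\alpha}$, which proves chordality.

All weights within the output $L$ are below $1$, so $\sum_{i \in L \setminus \{j\}} a_{ij} \leq w(j,L) \leq 1/2$ for $j \in L$, and $L$ is feasible. Every feasible set is $2$-sparse because $w_{ij} \leq a_{ij} + a_{ji}$. Lemma~\ref{lem:greedy} gives the factor.
\end{proof}

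\section{Capacity Maximization with Thresholds and Limited Powers}
\label{sec:limited}

Split the links into $R_1 = \{ i \mid q_i N \leq p_{\max}/4 \}$ and $R_2 = R \setminus R_1$. Compute $L_1 \subseteq R_1$ and its powers as in Section~\ref{sec:unlimited}. Compute $L_2 \subseteq R_2$ as in Section~\ref{sec:fixed}, with every power fixed to $p_{\max}$. Return the larger of the two sets.

\begin{theorem}
\label{thm:limited}
For thresholds $\beta_i \geq 1$, this algorithm returns a feasible set with powers at most $p_{\max}$, and its approximation factor is at most $832\,(30^\alpha + 3^\alpha)$.
\end{theorem}

\begin{proof}
Both sets are feasible by Theorems~\ref{thm:feasible} and~\ref{thm:fixed}. For $i \in L_1$, downward induction using \eqref{eq:powers} and Observation~\ref{obs:cross} shows
\[
p_i \leq 2 q_i N + 2 p_{\max} \cdot 2^\alpha w(i,L_1) \leq p_{\max}/2 + p_{\max}/8 \leq p_{\max} \enspace.
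\]

Let $S$ be an optimal set, with powers $p^*$. Theorem~\ref{thm:unlimited} gives $|S \cap R_1| \leq 832 \cdot 30^\alpha |L_1|$. Each link $i$ of $S_2 = S \cap R_2$ has $p^*_i \geq q_i N > p_{\max}/4$. So for $j \in S_2$, inequality \eqref{eq:sinr} yields
\[
\sum_{i \in S_2 \setminus \{j\}} \frac{p_{\max}}{d_{ij}^\alpha} \leq 4 \Bigl( \frac{p^*_j}{q_j} - N \Bigr) \leq 4 \Bigl( \frac{p_{\max}}{q_j} - N \Bigr) \enspace.
\]
In terms of the affectances for the uniform power $p_{\max}$, this says $\sum_{i \in S_2 \setminus \{j\}} a_{ij} \leq 4$. Hence $S_2$ is $8$-sparse under the $3^\alpha$-chordal weights \eqref{eq:fixedweights}, and Lemma~\ref{lem:greedy} gives $|S_2| \leq 832 \cdot 3^\alpha |L_2|$.
\end{proof}

\section{Capacity Maximization with General Utilities}
\label{sec:utilities}

Let $B = \max_i u_i^{\max}$, which we may assume to be positive, and let $H = \lceil \log_2 n \rceil$. For $h = 0, \dots, H$, put $\theta_h = 2^{-h} B$ and form the following threshold instance. It consists of the links with $u_i^{\max} \geq \theta_h$, and their thresholds are $\beta_i = \min\{\gamma \mid u_i(\gamma) \geq \theta_h\} \geq 1$. Let $L_h$ be the set found for this instance by the appropriate algorithm above. We return the set $L_h$ that maximizes $\theta_h |L_h|$, together with its powers.

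\begin{theorem}
\label{thm:utilities}
For utilities as in Section~\ref{sec:problems} and unlimited or limited powers, this is an $O(\log n)$-approximation, with a hidden constant that depends only on $\alpha$. The same holds for fixed powers that are monotone and sublinear in each of the $H+1$ instances, and in particular for uniform powers.
\end{theorem}

\begin{proof}
Let $K$ be the factor of the threshold algorithm. The output has utility at least $U = \max_h \theta_h |L_h|$. Instance $0$ has a feasible singleton, so $B \leq KU$. Let $n_h$ be the number of links with utility at least $\theta_h$ in a fixed optimal solution. These links are feasible in instance $h$, so $\theta_h n_h \leq KU$. Every $u \in [0,B]$ satisfies $u \leq \theta_H + \sum_{h \colon \theta_h \leq u} \theta_h$, by summing the geometric series. The optimum is therefore at most
\[
n \theta_H + \sum_{h=0}^{H} \theta_h n_h \leq B + (H+1) K U \leq (H+2) K U \enspace. \qedhere
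\]
\end{proof}

\begin{remark}
\label{rem:monotone}
Monotonicity of $u_i$ was used only to conclude $u_i(\gamma_i) \geq \theta_h$ from $\gamma_i \geq \beta_i$. Under power control, we can instead make $\gamma_i = \beta_i$. Indeed, \eqref{eq:sinr} has the form $p \geq Fp + b$ with a nonnegative matrix $F$ and a positive vector $b$. So $F$ has spectral radius below $1$, and the solution $p' = \sum_{m \geq 0} F^m b$ of the linear system $p' = Fp' + b$ satisfies $0 < p' \leq p$.
\end{remark}

\section{Latency Minimization}

In latency minimization, each link has a demand $\delta_i > 0$ and $u_i^{\max} > 0$. We seek a shortest sequence of time slots over which the utility of every link $i$ adds up to at least $\delta_i$. After scaling the utilities, all demands equal $1$.

We maintain residual demands $\rho_i$, initially $1$. For each new slot, we run the algorithm of Section~\ref{sec:utilities} on the utilities $\min\{\rho_i, u_i\}$ and subtract from each $\rho_i$ the truncated utility obtained. As soon as $\sum_i \rho_i \leq 1/2$, we stop and output two copies of the schedule. The running time is polynomial in $n$ and the length of the schedule.

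\begin{theorem}
\label{thm:latency}
If the hypotheses of Theorem~\ref{thm:utilities} hold in every call, as they do for power control and for uniform powers, this is an $O(\log^2 n)$-approximation.
\end{theorem}

\begin{proof}
One copy serves at least half of every demand, so two copies serve all demands. Let $m$ be the optimal length and $\psi = O(\log n)$ the factor from Theorem~\ref{thm:utilities}. At any stage, the truncated utilities of link $i$ add up to at least $\rho_i$ over the $m$ optimal slots. One of these slots therefore has value at least $\sum_i \rho_i / m$. Each call thus multiplies $\sum_i \rho_i$ by at most $1 - 1/(\psi m)$, and we stop after at most $\lceil \psi m \ln(2n) \rceil$ calls.
\end{proof}

\section{Conclusion}

Greedy link selection succeeds because feasible sets are sparse in a weighted graph that is chordal up to a constant. We have not optimized the constants. In general metrics, an exponential dependence on $\alpha$ is unavoidable already for uniform powers unless $\mathrm{P} = \mathrm{NP}$~\cite{HM}. Our argument counts links, so it does not settle the question in \cite{K12} of whether a constant factor is possible when links have different values.

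\end{document}
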